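# Uniqueness of Block Sparse Dictionary Learning by Counting Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressible Structure from Motion (SfM), introduced by Kong and Lucey, rests on the theorem that block sparse dictionary learning has a unique solution, given enough samples, exactly when the dictionary satisfies the block spark condition. Their proof, and its scalar counterparts, isolate the atoms by intersecting subspaces. We give a short proof that computes no intersections. It writes each block of a rival dictionary in terms of the true one, and a single count shows that only one true block can appear. The samples are explicit and independent of the dictionary. We also show that the sample count printed with the theorem fails for large blocks, and we prove it for the blocks used in SfM and whenever the number of blocks is large compared with their size.

## 1. Introduction

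A signal is block sparse when it combines a few blocks of columns from a dictionary. Block Sparse Dictionary Learning (BSDL) seeks both the dictionary and the coefficients from the signals alone. Reordering the blocks, or changing basis inside a block, leaves the signals unchanged. Theorem 1 of Kong and Lucey [6] says when these are the only ambiguities, and their recovery of cameras and 3D shapes depends on it.

It is easy to show that a subspace spanned by $K$ true blocks, once well sampled, is also spanned by $K$ blocks of any rival dictionary. The work lies in passing from these groups to single blocks. We do so by sampling $L$ groups, where $L$ is the number of blocks. The rival then has $LK$ places to fill with its $L$ blocks. Each can fill at most $K$ places, and a block that mixes two true blocks fills fewer. Hence no block mixes.

**Contributions:**

- We prove both directions of the uniqueness theorem, for all block sizes, with one short lemma and no induction or case distinction (Section 4).
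- We identify two points of the statement in [6] that need correction: the sample count, and the quantifier in the necessity direction (Section 5).
- As a by-product, we show that polynomially many generic samples determine every dictionary satisfying the block spark condition. This is not needed for Section 4.

## 2. Background

Fix integers $\alpha,\beta\ge1$ and, as in [6], $1\le K<L$. Put $M=\alpha L$, $C=\binom LK$ and $[L]=\{1,\dots,L\}$. A *$K$-set* is a $K$-element subset of $[L]$.

A *dictionary* is a real matrix $D=[D_1,\dots,D_L]$ with blocks $D_i\in\mathbb R^{d\times\alpha}$. We write $D_S$ for the submatrix of blocks indexed by $S$, and $\operatorname{span}D_S$ for its column space.

The rows of any matrix with $M$ rows are likewise divided into $L$ blocks, and its *support* is the set of indices of its nonzero blocks. A *code* is an $M\times\beta$ matrix whose support has at most $K$ elements.¹ A *list* is a concatenation of codes.

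**BSDL:** Given $X=DZ$ for a list $Z$, one minimizes $\|X-\hat D\hat Z\|_F^2$ over dictionaries $\hat D$ and lists $\hat Z$. The minimum is zero, so the solutions are the pairs with

$$\hat D\hat Z=DZ. \tag{1}$$

Nothing is assumed about the rival $\hat D$ except its size.

Call $G\in\mathbb R^{M\times M}$ *block monomial* if $G=(P\otimes I_\alpha)\Lambda$, where $P$ is a permutation matrix and $\Lambda$ is block diagonal with invertible $\alpha\times\alpha$ blocks.

**Definition 1.** *The data $DZ$ has a unique BSDL if every solution of Equation 1 has the form $\hat D=DG$, $\hat Z=G^{-1}Z$ with $G$ block monomial.*

**Block spark condition:** This is the requirement that

$$DY=DY'\ \Longrightarrow\ Y=Y'\qquad\text{for all codes }Y,Y'. \tag{2}$$

It can be applied one column at a time, so it extends to matrices $Y,Y'$ of any width whose supports have at most $K$ elements. Taking $Y'=0$ shows that $D_S$ has independent columns for every $K$-set $S$.

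¹ The objective in [6] asks for exactly $K$ nonzero blocks, and our results hold under that convention too. The lists we construct have exactly $K$, and allowing fewer only adds rivals. A failure of Equation 2 can also be witnessed with exactly $K$. If $DV=0$ and $V\ne0$ has support $R$ with $|R|\le2K$, choose $K$-sets with $S\triangle S'\subseteq R\subseteq S\cup S'$ and write $V=Y-Y'$ with supports exactly $S$ and $S'$.

## 3. Related Work

**Uniqueness by induction:** Aharon *et al.* [1] proved a scalar ($\alpha=\beta=1$) uniqueness theorem under non-degeneracy assumptions. Hillar and Sommer [4] obtained one with no assumption on the rival. They match subspaces using Vandermonde samples and the pigeonhole principle, and we borrow this step. They then descend from $K$ to $1$ by induction. Kong and Lucey [5, 6] carried that descent over to blocks. It needs a separate base case, two lemmas on equal and intersecting spans, and an injectivity argument at each level.

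**Uniqueness by hypergraphs:** Closest to this paper is the work of Garfinkle and Hillar [3]. They treat the scalar problem, and also allow noise and larger rival dictionaries, which we do not. We take from them the cyclic supports and the idea of counting incidences between supports and rival atoms. Even without noise, their route passes through intersections of families of spans, turns these into bounds on intersections of index sets, and extracts a matching with a hypergraph lemma. We apply the count directly to the coefficients of $\hat D$ in terms of $D$. This removes those three stages, and the coefficients are already the required matrix $G$.

**Other settings:** Cohen and Gillis [2] give polynomial sample bounds for dictionaries of full column rank. Squires and Ravikumar [9] derive scalar identifiability from the whole data distribution when both dictionaries satisfy a spark bound. Peng *et al.* [7] also expand the atoms of one dictionary in another, and use a dimension count to prove rigidity for generic dictionaries.

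## 4. Uniqueness of BSDL

**Theorem 1.** *Let $r=\lceil\alpha K/\beta\rceil$ and $n=(r-1)C+1$. There is an explicit list $Z^0$ of $Ln$ codes such that, for every dictionary $D$, the following are equivalent:*

*(a) $D$ satisfies the block spark condition;*

*(b) $DZ$ has a unique BSDL for every list $Z$ containing $Z^0$, including $Z^0$ itself.*

*If (a) fails, then (b) fails for $Z^0$ together with one further code.*

**Preparation:** Arrange $[L]$ on a circle, and call the $L$ sets of $K$ consecutive indices *windows*. We use one fact about them.

> (W) Each index lies in exactly $K$ windows, and two distinct indices lie together in fewer than $K$.

For the second part, delete one of the two indices. This leaves a path of $L-1\ge K$ indices, which contains a window through the other.

**Lemma 1.** *Let $D$ satisfy the block spark condition. Suppose that for each window $S$ there is a $K$-set $T(S)$ with*

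$$\operatorname{span}D_S\subseteq\operatorname{span}\hat D_{T(S)}. \tag{3}$$

*Then $\hat D=DG$ with $G$ block monomial.*

*Proof.* The matrix $D_S$ has $\alpha K$ independent columns and $\hat D_{T(S)}$ has only $\alpha K$ columns, so they are two bases of the same space. Thus for $j\in T(S)$ we can write

$$\hat D_j=DG_j,\qquad G_j\in\mathbb R^{M\times\alpha},$$

where the columns of these $G_j$ together form a basis of the vectors supported in $S$. By Equation 2, $G_j$ does not depend on which window is used.

Let $c_j$ be the number of windows $S$ with $j\in T(S)$. Each of them contains the nonempty support of $G_j$. By (W), $c_j\le K$, with equality only if $G_j$ has a single nonzero block. But

$$\sum_{j=1}^L c_j=\sum_S|T(S)|=LK. \tag{4}$$

So every $c_j$ equals $K$, and every $G_j$ is defined and has a single nonzero block.

The columns of $G=[G_1,\dots,G_L]$ span $\mathbb R^M$, because the windows cover $[L]$. The $L$ nonzero blocks of $G$ therefore lie in different block rows and are invertible. □

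**Proof of Theorem 1:** For each window $S$, place the $n\beta$ columns

$$(1,t,\dots,t^{\alpha K-1})^T,\qquad t=1,\dots,n\beta,$$

in the rows belonging to $S$, with zeros elsewhere, and cut the result into $n$ codes. These $Ln$ codes form $Z^0$. Since $r\beta\ge\alpha K$ and Vandermonde matrices are invertible, the columns of any $r$ codes of the window $S$ span all vectors supported in $S$. In particular $Z^0$ has rank $M$.

*(a) implies (b).* Let $\hat D\hat Z=DZ$, and fix a window $S$. Each of its $n$ codes has a counterpart in $\hat Z$, supported within one of the $C$ possible $K$-sets. As $n>(r-1)C$, some $r$ counterparts are supported within the same $K$-set $T(S)$. The corresponding data span $\operatorname{span}D_S$ and lie in $\operatorname{span}\hat D_{T(S)}$, which gives Equation 3.

By Lemma 1, $\hat D=DG$ with $G$ block monomial. Then $G\hat Z$ is a list with $D(G\hat Z)=DZ$, so $G\hat Z=Z$ by Equation 2.

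*(b) implies (a).* Suppose $DY=DY'$ for codes $Y,Y'$. Then $D[Z^0,Y]=D[Z^0,Y']$. Uniqueness for the list $[Z^0,Y]$ gives a matrix $G$ with $GZ^0=Z^0$ and $GY'=Y$. Since $Z^0$ has rank $M$, we have $G=I$, and so $Y=Y'$. □

## 5. Number of Samples

The body of [6] states the theorem for sufficiently many samples, and its supplement specifies $KC^2$ codes.

**Comparing the counts:** The argument in [6] takes $K$ vectors to span a space of dimension $\alpha K$, which is valid only for $\alpha=1$. Using $r$ codes in that step repairs it and gives $rC^2$ codes. Our count is never larger, since

$$Ln\le LrC\le rC^2 .$$

Moreover, $KC/L=\binom{L-1}{K-1}$ is an integer, so $Lr\le KC$ is equivalent to $M\le\beta C$. In that case Theorem 1 needs at most the printed $KC^2$ codes. This covers all $K$ and $L$ when $\alpha\le\beta$, and all $2\le K\le L-2$ when $L\ge1+2\alpha/\beta$.

**Limits of the printed statement:** The count $KC^2$ cannot hold for all parameters. Nor can necessity be tested on one list fixed before $D$, which is why Theorem 1 allows one further code. A single example shows both.

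**Proposition 1.** *Let $K=\beta=1$ and $L=\alpha=2$, so that $KC^2=4$. Suppose a list $Z$ gives a unique BSDL for every dictionary satisfying the block spark condition. Then $Z$ has at least five codes, and it also gives a unique BSDL for some dictionary violating the condition.*

**Generic samples:** The supplement of [6] assumes $M\gg\alpha$ when it discusses the count for $K=1$. Under that assumption the printed count is correct for every $K$. To see this we keep Lemma 1 and change only the samples.

Call a list *generic* if each code has exactly $K$ nonzero blocks, and the entries of all these blocks are jointly algebraically independent over $\mathbb Q$. Almost every choice of these entries is generic.

**Theorem 2.** *Let $Z$ be a generic list with $q$ codes on each support that it uses. In each case below, $DZ$ has a unique BSDL for every $D$ satisfying the block spark condition:*

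*(i) the supports are the windows, and $q\beta>M^2$;*

*(ii) the supports are all $K$-sets, and $q\beta\ge M$;*

*(iii) $K=1$, all $L$ supports are used, and $q\beta>(\alpha+1)^2$;*

*(iv) $K=1$, all $L$ supports are used, $\beta<\alpha<2\beta$, and $q\ge2$.*

**Corollary 1.** *A list of $KC^2$ codes, independent of $D$, suffices for every $K<L$ if $\beta L>(\alpha+1)^2$. For the SfM block size $(\alpha,\beta)=(3,2)$, such a list exists for all $K<L$.*

*Proof.* Use all $K$-sets, with $q=KC$. If $K=1$, then $q=L$ and case (iii) or (iv) applies. If $K\ge2$, then $q=L\binom{L-1}{K-1}\ge L(L-1)$. Either hypothesis gives $\beta(L-1)\ge\alpha$, so case (ii) applies. □

Proposition 1 and Theorem 2 are proved in the supplementary material.

**Discussion:** Case (i) needs at most $L(M^2+1)$ codes, whatever $K$ is. Garfinkle and Hillar [3] left open whether polynomially many samples suffice when $K$ grows. Case (i) shows that they do for exact uniqueness, though it provides neither an algorithm nor a noise bound. We do not determine the exact block size at which the count $KC^2$ first fails.

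## 6. Conclusion

We proved the uniqueness theorem behind compressible SfM by expressing the rival dictionary in terms of the true one and counting supports. Equation 4 takes the place of the induction and the subspace intersections of earlier proofs. Because Lemma 1 does not refer to the samples, it also serves for generic lists, where it yields the printed sample count for SfM and a polynomial count in general.

## Supplementary Material

Nothing below is used in the proof of Theorem 1.

**Proof of Proposition 1:** First take $D=I_4$. If $Z$ had rank less than $4$, the orthogonal projection onto its column space would be a singular rival dictionary. So each of the two blocks carries at least two pairwise non-parallel codes.

Suppose the blocks carry exactly two directions each, $u_1,u_2$ and $v_1,v_2$. Then $\hat D_1=[u_1,v_1]$ and $\hat D_2=[u_2,v_2]$ form a rival with different block spans, contradicting uniqueness. So one block, say the first, carries at least three directions, and $Z$ has at least five codes.

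Now choose $D_1,D_2\in\mathbb R^{3\times2}$ spanning distinct planes whose common line contains no nonzero column of $DZ$. The block spark condition fails because the planes share a line. In any solution of Equation 1, the span of some rival block contains two of the three data directions in the first plane, so it equals that plane. The span of the other rival block must then contain all nonzero data from the second plane, so it equals the second plane. Thus $\hat D=DG$ with $G$ block monomial. Each data column has only one code with respect to $D$, so $G\hat Z=Z$. □

**Preparation for Theorem 2:** A model with few parameters cannot satisfy many coincidences with generic data. This is a familiar principle in identifiability (see Sontag [8]), and we use the following form.

**Lemma 2.** *Let $F\subset\mathbb R$ be a field generated over $\mathbb Q$ by $\tau$ numbers. Then at most $\tau$ columns of a generic list have nonzero entries that are linearly dependent over $F$.*

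*Proof.* Suppose the list has $e$ nonzero entries and $b$ such columns. In each of these columns, solve the dependence for one entry. All $e$ entries then lie in a field generated by $\tau+e-b$ numbers. The transcendence degree of a field is at most its number of generators, so $e\le\tau+e-b$. □

**Proof of Theorem 2:** Let $\hat D\hat Z=DZ$. Throughout, $S$ denotes a $K$-set indexing $D$, and $T$ a $K$-set indexing $\hat D$. Say that $S$ and $T$ *match* if $\operatorname{span}D_S\subseteq\operatorname{span}\hat D_T$, in which case the two spans are equal.

It is enough to show that every support of $Z$ has a match. Lemma 1 then gives $\hat D=DG$, and Equation 2 gives $G\hat Z=Z$.

Each column $z$ of $Z$ has $Dz\in\operatorname{span}\hat D_T$ for some $T$. Let $S$ be the support of $z$, and $z_S$ the vector of its nonzero entries. Any row vector $f$ with

$$f\hat D_T=0,\qquad fD_S\ne0 \tag{5}$$

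gives a nontrivial linear dependence $(fD_S)z_S=0$. Such an $f$ exists whenever $S$ and $T$ do not match.

*Case (i).* Multiplying both dictionaries on the left by the same invertible matrix changes neither the hypotheses nor the matches. So assume that $[D,\hat D]$ is in reduced row echelon form, with rank $\rho$. Its entries then lie in a field $F$ generated by at most $\rho(2M-\rho)\le M^2$ numbers.

Suppose a window $S$ has no match. The left kernel of each $\hat D_T$ has a basis over $F$, so Equation 5 has a solution over $F$ for every $T$. Each of the $q\beta$ columns with support $S$ therefore has a dependence over $F$. Lemma 2 gives $q\beta\le M^2$, a contradiction.

*Cases (ii) and (iii).* As in [1, 4], we use that there are equally many sets $S$ and $T$. Suppose exactly $m\ge1$ sets $S$ are unmatched. By Equation 2, a column $z$ with support $S$ has $Dz\notin\operatorname{span}D_{S'}$ for every $K$-set $S'\ne S$. This has two consequences:

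- Different sets $S$ cannot match the same $T$, so at most $m$ sets $T$ are unmatched.
- Each of the $mq\beta$ columns with unmatched support has its image in $\operatorname{span}\hat D_T$ for an unmatched $T$.

For (ii), choose for each unmatched $T$ one vector $f_T$ satisfying Equation 5 for all $S$. This is possible because a real vector space is not a finite union of proper subspaces. Scale $f_T$ so that one entry of $f_TD$ equals $1$. The entries of all the $f_TD$ lie in a field with at most $m(M-1)$ generators. Lemma 2 gives $mq\beta\le m(M-1)$, a contradiction.

For (iii), let $i$ and $j$ range over the unmatched blocks of $D$ and $\hat D$ respectively. Pick $v_{ij}\in\operatorname{span}D_i\setminus\operatorname{span}\hat D_j$. The finitely many spaces $\operatorname{span}\hat D_j+\mathbb Rv_{ij}$ have dimension at most $\alpha+1$, so almost every linear map $\Phi:\mathbb R^d\to\mathbb R^{\alpha+1}$ is injective on all of them. For such a map,

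$$\operatorname{span}\Phi D_i\not\subseteq\operatorname{span}\Phi\hat D_j .$$

As in (ii), choose row vectors $g_j\in\mathbb R^{\alpha+1}$ with $g_j\Phi\hat D_j=0$ and $g_j\Phi D_i\ne0$ for all $i$. Use $f=g_j\Phi$ in Equation 5. The resulting dependences are defined over the field generated by the entries of the $g_j$ and the $\Phi D_i$, and there are at most

$$m(\alpha+1)+m\alpha(\alpha+1)=m(\alpha+1)^2$$

such entries. Lemma 2 gives $q\beta\le(\alpha+1)^2$, a contradiction.

*Case (iv).* Each code has rank $\beta$, and by Equation 2 the spans of different blocks of $D$ meet only in $0$. Two codes with different supports therefore produce data of rank $2\beta>\alpha$, which no single rival block can represent. So the $L$ supports use pairwise disjoint nonempty sets of rival blocks, and hence exactly one block each. Two generic codes with support $\{i\}$ have joint rank $\alpha$, so the rival block they use matches $D_i$. □
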